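# A Conformal Calibration for Straight Cracks in the Mumford-Shah Functional

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex relaxation certifies minimizers of the Mumford-Shah functional by calibrations, but the crack tip is known to have none. We give a different sufficient condition for global minimality, which amounts to one pointwise inequality for a conformal map. It applies to the planar Dirichlet problem without data term, for a candidate with one crack running from the boundary to an interior tip. We use it to solve the crack tip problem on the unit disk, with boundary values $\sin(\theta/2)$, for every length weight $\nu\ge\nu_0$, where $\nu_0<\pi/2$ is a constant. The minimizer in $SBV$ is unique and explicit, its crack is straight, and it satisfies a quadratic stability estimate. To our knowledge only the case $\nu=\pi/2$, the theorem of Bonnet and David, was known. We also prove that among all crack systems of given length in a linear ramp on the plane, a single segment releases the most energy. No regularity theory for minimizers is used.

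## 1. Introduction

The Mumford-Shah model [14] approximates an image $f$ by a minimizer of

$$\lambda\int_\Omega (f-v)^2dx+\int_\Omega|\nabla v|^2dx+\nu\,\mathcal H^1(S_v),$$

where $S_v$ is the jump set of $v\in SBV(\Omega)$. Its edges may end inside the image. To test whether a convex method finds such open edges, Pock, Cremers, Bischof and Chambolle [16] took $f=\sqrt r\sin(\theta/2)$, with $\lambda=0$ inside a disk and $\lambda=+\infty$ outside. This leads to the energy

$$E_\nu(v)=\int_\Omega|\nabla v|^2dx+\nu\,\mathcal H^1(S_v)\tag{1}$$

on the unit disk, with boundary values $\sin(\theta/2)$, $|\theta|<\pi$. Whenever boundary values are prescribed, **$S_v$ includes the part of $\partial\Omega$ where the trace of $v$ differs from them**. We ask what the minimizer is and how its optimality can be certified.

### 1.1. Related Work

For $\nu=\pi/2$ the function $f$ itself is a minimizer. This is the main theorem of the monograph of Bonnet and David [4]. Deangelis, De Lellis and Focardi [9] recently deduced it from boundary regularity and from the solution of the Mumford-Shah conjecture [8] (see also [15]). Both proofs concern the self-similar solution, and hence this single value of $\nu$. Perturbed data were studied numerically in [13].

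The relaxation in [16] rests on the calibrations of Alberti, Bouchitté and Dal Maso [2]. Carioni and Patrini [5] proved that the crack tip admits no such calibration and that the relaxation has a gap there.

Our proof borrows several ideas. The most important is due to Deangelis [8], who excludes isolated pieces of a crack by adding the second variations of two perpendicular translations. We use his computation for general vector fields, and choose them parallel in a curved metric, as in Synge's argument for closed geodesics. The capacity that we vary comes from the theory of slit mappings [1]; for its holomorphic variations see [12]. Loops are removed as in the optimal compliance problem [6], and connected cracks are controlled by an inequality of Schiffer [17].

### 1.2. Contribution

Theorem 1 is a certificate of global minimality for a crack with a free tip. Like a calibration, it is checked pointwise and is valid against all $SBV$ competitors. Theorem 2 uses it to solve (1) for all $\nu\ge\nu_0$, and in particular gives a direct proof of the Bonnet-David theorem with a remainder term. Theorem 3 is the sharp bound for a ramp.

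## 2. A Conformal Calibration for the Mumford-Shah Functional

We identify points and vectors with complex numbers and write $\|\cdot\|$ for the norm of $L^2(\mathbb C)$. Standard facts on $SBV$ and on continua of finite length can be found in [3, 10].

Let $\Omega$ be a bounded Lipschitz domain and $P\in\partial\Omega$. A *chart* is a function $L$, holomorphic near $\overline\Omega\setminus\{P\}$, such that

- on $\overline\Omega\setminus\{P\}$ it is injective, $L'\neq0$ and $|\operatorname{Im}L|<\pi/2$;
- $\operatorname{Re}L\to-\infty$ at $P$, and $(-\infty,0]\subset L(\Omega)$.

It defines the candidate $u=\operatorname{Im}\operatorname{arcosh}e^{L}$ (principal branch), with crack $S_u=L^{-1}((-\infty,0))$. A *profile* is a nonconstant concave function $k:\mathbb R\to\mathbb R$ with $0\le k'\le2$ and $k=0$ on $[0,\infty)$.

**Theorem 1.** *Let $L$ be a chart, $k$ a profile and $c=\pi e^{k(\operatorname{Re}L)}|L'|$. Prescribe the boundary values of $u$. Then every $v\in SBV(\Omega)$ satisfies*

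$$\int_\Omega|\nabla v|^2+\int_{S_v}c\,d\mathcal H^1\ \ge\ \int_\Omega|\nabla u|^2+\int_{S_u}c\,d\mathcal H^1.\tag{2}$$

*In particular, if $c\le\nu$ with equality on $S_u$, then $u$ minimizes $E_\nu$, and*

$$E_\nu(v)\ge E_\nu(u)+\int_{S_v}(\nu-c)\,d\mathcal H^1.\tag{3}$$

The proof treats cracks as electrical conductors. For a compact set $K\ni0$, let $\mathcal W(K)$ consist of the Lipschitz functions on $\mathbb C$ that are locally constant near $K$ and constant near infinity. Let $\Lambda_R(w)$ be the mean of $w-w(0)$ over $\partial B_R$. For $K\subset B_R$ put

$$J_R(w)=2\Lambda_R(w)-\frac1{2\pi}\|\nabla w\|^2-\log R,\qquad V(K)=\sup_{w\in\mathcal W(K)}J_R(w).$$

With $h_R(\zeta)=\max(\log|\zeta|,\log R)$, expanding the square gives

$$J_{R'}(w+h_R-h_{R'})=J_R(w)\qquad(R'>R),\tag{4}$$

so $V$ does not depend on $R$. We call $\sigma\in L^2(\mathbb C;\mathbb C)$ a *flux* for $K$ if $\int\sigma\cdot\nabla w=2\pi\Lambda_R(w)$ for all $w\in\mathcal W(K)$. By the Riesz representation theorem,

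$$2\pi\,(V(K)+\log R)=\inf\{\|\sigma\|^2:\sigma\text{ is a flux for }K\}.\tag{5}$$

If this is finite, the infimum is attained by an $L^2$ limit of gradients.

**Lemma 1.** *A continuum $\Gamma$ has logarithmic capacity $\operatorname{cap}\Gamma\le\mathcal H^1(\Gamma)/4$. If $0\in\Gamma$, then $V(\Gamma)\ge-\log\operatorname{cap}\Gamma$.*

*Proof.* Schiffer [17] proved that $\operatorname{cap}(A\cup B)\le\operatorname{cap}A+\operatorname{cap}B$ for plane continua $A,B$ with a common point. The capacity of a segment is a quarter of its length, so the first claim holds for connected finite unions of segments. A continuum of finite length is a Hausdorff limit of such unions of no greater length. Capacity is continuous along such limits by Carathéodory's kernel theorem.

For the second claim, note that $V(\{0\})=+\infty$. Otherwise let $G$ be the Green function of $\Gamma$ with pole at infinity, extended by zero, and let $t=\min_{\partial B_R}G$. The function $w=(\min(G,t)-\delta)^+$ lies in $\mathcal W(\Gamma)$, and $J_R(w)=t-\delta-\log R$. Let $\delta\to0$ and $R\to\infty$. □

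The key step says that disconnected cracks never help if length is measured in a metric of positive curvature. Integrals over cracks are taken with respect to $\mathcal H^1$.

**Proposition 1.** *Let $\omega>0$ be continuous on $\mathbb C$ and smooth away from $0$. Assume that $\Delta\log\omega<0$ away from $0$ and that $\liminf_{\zeta\to\infty}|\zeta|\omega(\zeta)>1$. Then for every compact $K\ni0$ with finitely many components there is a continuum $\Gamma\ni0$ with*

$$V(\Gamma)+\int_\Gamma\omega\le V(K)+\int_K\omega .$$

We postpone its proof to Appendix A.

*Proof of Theorem 1. Step 1: finitely many components.* Put $\omega(r)=r^{-1}e^{k(\frac12\log r)}$, also regarded as a radial function on $\mathbb C$. It is nonincreasing and integrable on $(0,1)$. Moreover $\omega(r)\le1/r$, with equality for $r\ge1$.

Let $k_j$ be $1/j$ plus the convolution of $s\mapsto\min(k(s/2),s+j)$ with a Gaussian of standard deviation $1/j$. The function being convolved is concave, 1-Lipschitz and not affine, so $k_j''<0$. Hence $\omega_j(r)=r^{-1}e^{k_j(\log r)}$ satisfies the assumptions of Proposition 1, and

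$$\min(\omega,e^j)\le\omega_j\le e^{1/j}\omega .$$

A continuum $\Gamma\ni0$ of length $l$ satisfies $\mathcal H^1(\Gamma\cap B_r)\ge\min(r,l)$. Therefore $\int_\Gamma\omega_j\ge\int_0^l\omega-\delta_j$, where $\delta_j=\int_0^1(\omega-e^j)^+\to0$. The function $-\log l+\int_0^l\omega$ is minimal at $l=1$. So Lemma 1 and Proposition 1 give

$$V(K)+\int_K\omega_j\ \ge\ \log4+\int_0^1\omega-\delta_j\tag{6}$$

for every compact $K\ni0$ with finitely many components.

*Step 2: arbitrary competitors.* We may assume that the left side of (2) is finite and, by truncation, that $|v|\le\pi/2$. The map $\zeta=e^{2L}$ embeds $\overline\Omega$ in $\mathbb C$. It sends $P$ to $0$ and $S_u$ to $(0,1)$. Put $S=\zeta(S_v)$, which has finite length.

For $0<\varepsilon\le1$ let $G_\varepsilon+i\Theta_\varepsilon=2\operatorname{arcosh}\sqrt{\zeta/\varepsilon}$. Then $G_\varepsilon$ is the Green function of $[0,\varepsilon]$, $\nabla\Theta_\varepsilon=i\nabla G_\varepsilon$, and $\Theta_1\circ\zeta=2u$. The difference $\Theta_1-\Theta_\varepsilon$ extends harmonically to $\mathbb C\setminus[0,1]$.

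Let $\varphi=2(v-u)\circ\zeta^{-1}$, extended by zero, and $\psi=\varphi+\Theta_1-\Theta_\varepsilon$. Then $\psi$ is bounded and lies in $SBV_{\rm loc}(\mathbb C)$, the point $0$ being removable. Its gradient is in $L^2$, and its jump set is contained in $S\cup[0,\varepsilon]$ up to a null set.

We use the density theorem of Cortesani and Toader [7]. A bounded $SBV$ function of finite energy on a disk is an $L^2$ limit of functions that are smooth off finite unions of segments, with gradients converging in $L^2$. For any continuous positive weight and any smaller closed disk, the upper limit of the weighted lengths of the segments is at most the weighted length of the jump set.

Apply this on a large disk and glue to $\psi$ with a cutoff. We obtain functions $\psi_n$ that are locally Lipschitz off finite unions of segments $K_n$, where $[0,\varepsilon]\subset K_n\subset B_R$ for a fixed disk $B_R\supset\zeta(\overline\Omega)$, and

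$$\|\nabla\psi_n-\nabla\psi\|\to0,\qquad \limsup_n\int_{K_n}\omega_j\le\int_S\omega_j+2\int_0^\varepsilon\omega_j .$$

The field $\sigma_n=\nabla(G_\varepsilon-h_R)-i\nabla\psi_n$ is a flux for $K_n$. Indeed, $\frac1{2\pi}\Delta(G_\varepsilon-h_R)$ is the difference of a probability measure on $[0,\varepsilon]$ and the uniform one on $\partial B_R$. Also $\int i\nabla\psi_n\cdot\nabla w=0$, because $\nabla w$ has compact support away from $K_n$.

These fluxes converge to $\sigma=\nabla(G_1-h_R)-i\nabla\varphi$. By conformal invariance,

$$\|\sigma\|^2=2\pi\log(4R)+4\int_\Omega\big(|\nabla v|^2-|\nabla u|^2\big).$$

Combine (5) and (6), and let $n\to\infty$, $\varepsilon\to0$ and $j\to\infty$, in this order. The result is

$$\frac2\pi\int_\Omega\big(|\nabla v|^2-|\nabla u|^2\big)\ge\int_0^1\omega-\int_S\omega .$$

This is (2), since $c=\frac\pi2\,\omega(|\zeta|)\,|\zeta'|$. □

## 3. The Crack Tip Problem

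In this section $\Omega$ is the unit disk, $P=-1$, and the boundary values are $\sin(\theta/2)$.

### 3.1. Straight Cracks

For $|a|<1$ expand $|e^{i\theta}-a|=\sum_{n\in\mathbb Z}b_ne^{in\theta}$. With principal square roots, define

$$H(z)=\sum_{n\ge0}(b_n+b_{n+1})z^n,\qquad F(z)=\frac\pi4\int_a^z\frac{H(t)\,dt}{\sqrt{t-a}\,\sqrt{1-at}},\qquad u_a=\frac2\pi\operatorname{Im}F,$$

and

$$\nu(a)=\frac\pi2\,\frac{1-a}{1+a}\left(\frac1{2\pi}\int_{-\pi}^{\pi}\frac{1+\cos\theta}{|e^{i\theta}-a|}\,d\theta\right)^2 .\tag{7}$$

Thus $u_0=\sqrt r\sin(\theta/2)$ and $\nu(0)=\pi/2$.

**Theorem 2.** *There are constants $a_0,c_0>0$ such that $a\mapsto\nu(a)$ is a decreasing bijection from $(-1,a_0]$ onto $[\nu_0,\infty)$, where $\nu_0<\pi/2$. For $a\in(-1,a_0]$ and $\nu=\nu(a)$, the function $u_a$ is the unique minimizer of $E_\nu$ in $SBV(\Omega)$. Its crack is the segment $(-1,a)$, and every $v\in SBV(\Omega)$ satisfies*

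$$E_\nu(v)\ge E_\nu(u_a)+c_0\,\nu\int_{S_v}\operatorname{dist}(z,[-1,a])^2\,d\mathcal H^1 .\tag{8}$$

We first record the properties of $F$. It equals $\sqrt{z-a}$ times a function that is holomorphic for $|z|<1/|a|$ and real on the real axis. On the unit circle,

$$\sqrt{z-a}\sqrt{1-az}=e^{i\theta/2}|z-a|,\qquad \operatorname{Re}(e^{i\theta/2}H)=|z-a|\cos(\theta/2).$$

Hence $\operatorname{Re}(zF')=\frac\pi4\cos(\theta/2)$ there, and $u_a$ has the required boundary values.

The function $\operatorname{Re}F$ vanishes on $[-1,a]$ and has positive outer normal derivative on $\partial\Omega\setminus\{P\}$. It is therefore positive off the slit. The function $\operatorname{Im}F$ satisfies the Neumann condition on the slit, so $|\operatorname{Im}F|<\pi/2$ on $\overline\Omega\setminus\{P\}$, while $F(-1\pm i0)=\pm i\pi/2$.

It follows that $\cosh F$ is holomorphic near $\overline\Omega$, vanishes at $P$, and has positive real part on $\overline\Omega\setminus\{P\}$. Our chart will be

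$$L=\log\cosh F .$$

Summing the series for $H(a)$ under the integral that defines $b_n$ gives $H(a)=\frac{1-a}{2\pi}\int_{-\pi}^\pi\frac{1+\cos\theta}{|e^{i\theta}-a|}d\theta$. Since $L\sim F^2/2$ at the tip,

$$\pi L'\big|_{z=a}=\frac{\pi^3}8\frac{H(a)^2}{1-a^2}=\frac{\pi^2}4\,\nu(a).\tag{9}$$

From now on we regard $L$ as a function of $p=1+z$, and write $\ell=1+a$ for the crack length.

### 3.2. An Integral Representation

**Lemma 2.** *For $-1<a\le0$, the function $L$ extends to $p\in\mathbb C\setminus(-\infty,0]$, and*

$$L'(p)=\frac1p+\int_0^\infty\frac{m(s)\,ds}{(p+s)^2},\tag{10}$$

*where $m\ge0$ satisfies:*

*(a) $m=0$ on $(0,\ell)$, and $m(s)\le(1-\ell)s^2/8$ on $(0,4)$;*

*(b) $m(s)\ge\frac12(\sqrt{1+s}-3)$;*

*(c) $T:=\int_0^\infty m(s)s^{-2}ds\le\frac12-\frac\ell6$.*

*Proof.* In the upper half disk, the maximum principle gives

$$0\le\operatorname{Im}F\le\frac\pi2\operatorname{Im}\sqrt z .$$

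Indeed, these inequalities hold on the arc and on $[a,1]$, and all terms have zero normal derivative on $(-1,a)$. The boundary values show that $F$ continues across the circle by

$$F(z)=F(1/z)+\frac\pi2\Big(\sqrt z-\frac1{\sqrt z}\Big).\tag{11}$$

The continuation has $\operatorname{Re}F>0$ off $(-\infty,a]$, and $\operatorname{Im}F\ge0$ in the upper half plane.

Hence $L=F+\log\frac{1+e^{-2F}}2$ extends as claimed and is real for $p>0$. Its imaginary part lies between $\operatorname{Im}F$ and a nearest multiple of $\pi$. In the upper half plane this imaginary part is nonnegative and $O(1+|p|^{1/2})$. The Herglotz representation thus has no linear term and no singular part. It gives (10), with $1+m(s)=\frac1\pi\operatorname{Im}L(-s+i0)$.

Put $r=1+s$ and $y=\frac1\pi\operatorname{Im}F(-r+i0)$. By (11),

$$\tfrac12\sqrt r\le y\le\bar y:=\tfrac12\big(\sqrt r+1/\sqrt r\big).$$

Since $|1+m-y|\le\frac12$, we obtain (b), and also $m\ge0$ whenever $y\ge\frac32$.

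Suppose that $y<\frac32$, as is always the case for $s<4$. If $|a|r<1$, then $\operatorname{Re}F(-r+i0)=0$ and $y>\frac12$, so $m=0$. This covers $s<\ell$. If $|a|r\ge1$, then $y=\bar y\ge1$ and

$$0\le m\le\bar y-1\le\frac{s^2}{8r}\le\frac{|a|s^2}8 .$$

This proves (a) and $m\ge0$.

Finally, telescoping gives $H(-1)=b_0$ and $H'(-1)=(b_0-\ell)/2$. As $\cosh F$ vanishes at $z=-1$,

$$T=\lim_{p\downarrow0}\Big(L'(p)-\frac1p\Big)=\frac{F''(-1)}{2F'(-1)}=\frac12\Big(\frac{H'(-1)}{H(-1)}+\frac12\Big)=\frac12-\frac\ell{4b_0}.$$

Now (c) follows from $0<b_0\le\sqrt{1+a^2}<\frac32$. □

### 3.3. The Pointwise Inequality

Write $p=\rho e^{i\phi}$ and $\kappa=1-\cos\phi$.

**Lemma 3.** *There are $a_0,\gamma\in(0,1)$ such that for $-1<a\le a_0$, $|p-1|\le1$ and $p\ne0$:*

*(i) $\operatorname{Re}L'(p)>0$;*

*(ii) $\operatorname{Re}\big(pL''(p)/L'(p)\big)\le-\gamma$;*

*(iii) $\operatorname{Re}L(p)\le L(\rho)$ if $\rho\le\ell$;*

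*(iv) $|L'(p)|\le(1-\gamma\rho\kappa)L'(\rho)$ if $\rho\le\ell$.*

*Proof.* First let $a\le0$. Throughout, $s^2+\rho^2\le|p+s|^2\le(s+\rho)^2$.

(i) On the disk $\operatorname{Re}(1/p)\ge\frac12$, so $\operatorname{Re}L'\ge\frac12-T>0$.

(ii) Write $pL'=1+q$ and $-p^2L''=1+q_2$, where

$$q(p)=\int\frac{p\,m\,ds}{(p+s)^2},\qquad q_2(p)=2\int\frac{p^2m\,ds}{(p+s)^3}.$$

The identity

$$\frac p{(p+s)^2}=\rho\,\frac{(s^2+\rho^2)\cos\phi+2\rho s+i(s^2-\rho^2)\sin\phi}{|p+s|^4}\tag{12}$$

gives $\operatorname{Re}q\ge0$ and $|\operatorname{Im}q|\le T|\operatorname{Im}p|\le\frac12$. Also $|q|\le\rho T\le1$ and

$$|q_2|\le2\rho^2T\sup_s\frac{s^2}{(s^2+\rho^2)^{3/2}}=\frac{4\rho T}{3\sqrt3}<\frac45 .$$

So $(1+q_2)/(1+q)$ has modulus at least $\frac1{10}$. Its argument is at most $\arcsin\frac45+\arctan\frac12<80^\circ$ in absolute value. This proves (ii).

(iii) Integrating (10) gives

$$L(\rho)-\operatorname{Re}L(p)=\rho\kappa\int\frac{(s-\rho)\,m\,ds}{(s+\rho)|p+s|^2},\tag{13}$$

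and the integral is positive by Lemma 2(a,b).

(iv) With $A=(s+\rho)^2$ and $B=2\rho s$, formula (12) yields

$$\frac\rho A-\operatorname{Re}\frac p{(p+s)^2}=\rho\kappa\,\frac{A^2-3AB+B^2\kappa}{A\,|p+s|^4}\ \ge\ \rho\kappa\,\frac{s^2-4\rho s+\rho^2}{|p+s|^4}.$$

We integrate the last fraction against $m$. On the support of $m$ it is negative only for $\rho\le s<(2+\sqrt3)\rho$. By Lemma 2(a), the absolute value of this contribution is at most

$$\frac{\rho(1-\rho)}8\int_1^{2+\sqrt3}\frac{t^2(4t-t^2-1)}{(1+t^2)^2}\,dt\le\frac1{32}.$$

Here the integrand has the primitive $2\log(1+t^2)+\frac2{1+t^2}-t+\arctan t$, and the integral is $0.945\ldots$ By Lemma 2(b) and $\rho\le1$, the range $s\ge8$ contributes at least

$$\int_9^\infty\frac{r^2-6r}{r^4}\cdot\frac{\sqrt r-3}2\,dr=\frac4{27}.$$

Furthermore,

$$|1+q|-1-\operatorname{Re}q\le\tfrac12(\operatorname{Im}q)^2\le\rho\kappa\cdot\rho T^2,\qquad \rho T^2\le\ell\Big(\frac12-\frac\ell6\Big)^2\le\frac19 .$$

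Altogether,

$$1+q(\rho)-|1+q(p)|\ge\Big(\frac4{27}-\frac1{32}-\frac19\Big)\rho\kappa=\frac5{864}\,\rho\kappa .\tag{14}$$

Since $1+q(\rho)\le\frac32$, this proves (iv). Note that (13) and (14) hold for all $\rho\le\ell$ and $|\phi|\le\pi/2$.

It remains to treat small $a>0$. For $a=0$, the only zero of $\cosh F=\cosh(\frac\pi2\sqrt z)$ in $|z|<9$ is the simple zero $-1$. Hence for small $|a|$ the function $L-\log p$ is holomorphic on $|p|<3$ and real analytic in $a$. By continuity, (i) and (ii) persist with a smaller $\gamma$.

The left sides of (13) and (14) are real analytic in $(a,\rho,\phi)$ near the compact set $\{a=0,\ 0\le\rho\le1,\ |\phi|\le\pi/2\}$. They are even in $\phi$, and vanish for $\rho=0$ and for $\phi=0$. Their quotients by $\rho\kappa$ are therefore continuous. These quotients have positive lower bounds on the compact set, and so they keep such bounds for small $a>0$ and $\rho\le1+a$. □

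### 3.4. Minimality and Uniqueness

*Proof of Theorem 2.* By Lemma 3(i) and the convexity of the disk, $L$ is injective. It maps $(0,\ell]$ onto $(-\infty,0]$. So $L$ is a chart, and its candidate is $\frac\pi2u_a$. Define $k=0$ on $[0,\infty)$ and

$$k(L(x))=\log\frac{L'(\ell)}{L'(x)},\qquad 0<x\le\ell .$$

Given $p$, let $x\in(0,\ell]$ solve $L(x)=\min(\operatorname{Re}L(p),0)$, and put $\rho_0=\min(\rho,\ell)$. By (iii), $x\le\rho_0$. Integrating (ii) along rays and using (iv), we obtain

$$\frac{c(p)}{\pi L'(\ell)}=\frac{|L'(p)|}{L'(x)}\le\frac{|L'(p)|}{L'(\rho_0)}\le\Big(\frac{\rho_0}\rho\Big)^{\gamma}(1-\gamma\rho_0\kappa)\le1-\frac\gamma8\,|p-\rho_0|^2 .\tag{15}$$

The last step uses $|p-\rho_0|^2\le4(1-\rho_0/\rho)+4\rho_0\kappa$. On the crack the left side equals $1$.

We check that $k$ is a profile. By (15), the harmonic function $N=\log|L'\circ L^{-1}|$ has a local maximum in the imaginary direction at each point of $(-\infty,0)$. So $N$ is convex along that axis, and $k$ is concave there. Its slope $-L''/(L')^2$ is positive by (ii) and tends to $1$ at $-\infty$. Thus $k$ is concave on $\mathbb R$ and $0\le k'\le1$.

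Now (3), (9) and (15) give (8) with $c_0=\gamma/8$, after rescaling functions by $2/\pi$.

Comparing $u_a$ and $u_b$ for both weights $\nu(a)$ and $\nu(b)$ shows that $\nu(\cdot)$ is nonincreasing on $(-1,a_0]$. By (7) it is real analytic and tends to $+\infty$ at $-1$. Hence it is strictly decreasing, and $\nu_0:=\nu(a_0)<\pi/2$.

Let $v$ be any minimizer for $\nu(a)$. By (8), $S_v\subset[-1,a]$ up to a null set. Suppose that $\mathcal H^1(S_v)<1+b$ for some $b\in(-1,a)$. From $E_{\nu(b)}(v)\ge E_{\nu(b)}(u_b)$ and $\nu(b)>\nu(a)$ we get $E_{\nu(a)}(v)>E_{\nu(a)}(u_b)$, a contradiction.

So $v$ and $u_a$ have the same crack and the same Dirichlet integral. Their average has smaller energy unless $\nabla v=\nabla u_a$. The boundary values then force $v=u_a$. □

## 4. Further Results

### 4.1. Prescribed Length and Crack Growth

Theorem 2 contains an isoperimetric statement. For $0<\ell\le1+a_0$, the function $u_{\ell-1}$ is the only minimizer of the Dirichlet integral among all $v$ with $\mathcal H^1(S_v)\le\ell$. Curved, branched, disconnected and boundary cracks are all admitted as competitors.

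It also gives an exact solution of the incremental fracture scheme of Francfort and Marigo [11] with a free crack path. Take $\nu=1$ and boundary values $t\sin(\theta/2)$ with $0<t\le\nu_0^{-1/2}$. The global minimizer is $t\,u_a$, where $\nu(a)=t^{-2}$. These cracks increase continuously with $t$, so the irreversibility constraint is never active. The scheme returns exactly these cracks for every choice of load steps.

### 4.2. Linear Ramp

**Theorem 3.** *Every compactly supported $v\in SBV(\mathbb R^2)$ of finite energy satisfies*

$$\Big|\int\nabla v\,dx\Big|^2\le\frac\pi4\,\mathcal H^1(S_v)^2\int|\nabla v|^2dx,$$

*and the constant is sharp. Hence a perturbation of the ramp $\xi\cdot x$ by such a $v$ lowers the Dirichlet integral by at most $\frac\pi4|\xi|^2\mathcal H^1(S_v)^2$.*

*Proof.* By truncation and [7] we may assume that $v$ is locally Lipschitz off a finite union of segments, of length $l$ and with $n$ components. Mollify $\nabla v$ at a small scale $\delta$, and let $\mu$ be the curl of the result. Then $\mu=\mu_1+\dots+\mu_n$, where each $\mu_j$ has integral zero and is supported in the closed $\delta$-neighborhood of one component. Moreover,

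$$\Big|\int z\,\mu\Big|=\Big|\int\nabla v\Big|,\qquad I(\mu):=\frac1{2\pi}\iint\log\frac1{|z-z'|}\,\mu(z)\mu(z')\le\|\nabla v\|^2 .$$

Translate $\mu_1$ and its neighborhood by $s\in\mathbb C$. This preserves $\int z\mu$. The energy $I$ is continuous in $s$, and it is harmonic, also at infinity, wherever the moved neighborhood misses the others. By the minimum principle some position with contact has no greater energy.

Merge the touching pieces and repeat. In the end $\mu$ is supported within distance $\delta$ of a continuum of length at most $l+2n\delta$. By Lemma 1, compactness and Gołąb's theorem, the support lies inside a smooth Jordan curve of capacity $d\le l/4+o(1)$ as $\delta\to0$.

Let $d\,w+\sum_{j\ge0}\alpha_jw^{-j}$ be the exterior Riemann map of this curve. Let $h=z$ inside the curve, extended as a bounded harmonic function outside. The area formula gives

$$\|\nabla h\|^2=2\pi\Big(d^2-\sum j|\alpha_j|^2\Big)+2\pi\Big(d^2+\sum j|\alpha_j|^2\Big)=4\pi d^2 .$$

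Hence $|\int z\mu|^2=|\int h\mu|^2\le4\pi d^2I(\mu)$, and we let $\delta\to0$.

For $v=\operatorname{Im}(\sqrt{z^2-1}-z)$ the crack is a segment of length $2$, and $|\int\nabla v|=\|\nabla v\|^2=\pi$ in the limit of radial cutoffs at infinity. This proves sharpness. The last claim follows by minimizing $\|\nabla v\|^2+2\xi\cdot\int\nabla v$ subject to the inequality. □

## 5. Conclusion

We gave a pointwise certificate of global minimality that applies to the crack tip, where convex lifting has a gap. It determines the minimizer of the crack tip problem for all $\nu\ge\nu_0$, and (7) provides exact tip positions against which algorithms can be tested.

The constant $\nu_0<\pi/2$ comes from a continuity argument and is not explicit. Some restriction on $\nu$ is necessary: the Dirichlet integrals of the $u_a$ are bounded below by the positive value for the fully cut disk, whereas a constant function costs only $2\pi\nu$. The exact transition remains open, as do certificates for curved cracks and for $\lambda>0$.

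## Appendix A

*Proof of Proposition 1.* Put $\mathcal F(K)=V(K)+\int_K\omega$. We may assume that the given set has $n$ components and finite $\mathcal F$. We show that $\mathcal F$ has a connected minimizer in the class $\mathcal K_n$ of compact sets that contain $0$ and have at most $n$ components.

*Step 1: existence.* Let $w$ be Lipschitz, constant outside $B_R$, and locally constant near $K\cap\overline B_R$. Then

$$V(K)\ge J_R(w)-\int_{K\setminus B_R}\frac{d\mathcal H^1}{|\zeta|}.\tag{16}$$

To see this, take $R'>R$ with $K\subset B_{R'}$ and an open neighborhood $N$ of $\{\log|\zeta|:\zeta\in K\setminus B_R\}$. Add to $w$ a function of $\log|\zeta|$ with slope $1$ on $[\log R,\log R']\setminus N$ and slope $0$ elsewhere. The sum lies in $\mathcal W(K)$, and its value of $J_{R'}$ is at least $J_R(w)-|N|$. The infimum of $|N|$ is at most the integral in (16).

Taking $w=0$ and using $\liminf|\zeta|\omega>1$, we see that $\mathcal F$ is bounded below. We also see that a minimizing sequence $K_j$ has bounded weighted length. Along a subsequence, each component either stays bounded or leaves every bounded set. The union of the bounded ones converges in the Hausdorff metric to some $K\in\mathcal K_n$.

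By (4), $V(K)$ is the supremum of $J_R(w)$ over large $R$ and over $w\in\mathcal W(K)$ constant outside $B_R$. For such a pair and large $j$, inequality (16) applies to $K_j$. Its last term is at most the weighted length of the escaping components. Gołąb's semicontinuity theorem for the bounded components then gives $\mathcal F(K)\le\liminf\mathcal F(K_j)$.

Components that are single points other than $0$ may be deleted. Indeed, a Lipschitz function can be made constant near such a point by changing it in a disk of radius $r$, at a cost $O(r^2)$.

Suppose that a component $C\not\ni0$ remains. It has finite positive length and positive distance from $K\setminus C$. Fix $B_R\supset K$, and let $\sigma$ be the minimal flux in (5). We derive a contradiction.

*Step 2: $\mathbb C\setminus C$ is connected.* Otherwise $C$, being a locally connected continuum, contains a Jordan curve. At $\mathcal H^1$-almost every point $x$ of this curve,

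$$\mathcal H^1(C\cap B_r(x))=2r+o(r),\qquad\int_{B_r(x)}|\sigma|^2=o(r).$$

Every small circle about $x$ meets the curve at least twice. By the coarea inequality, there are arbitrarily small $r$ for which $\partial B_r(x)$ meets $C$ in exactly two points. Every component of $C'=C\setminus B_r(x)$ contains one of them, and the outer arc of the curve joins them. So $C'$ is connected and $K'=K\setminus B_r(x)\in\mathcal K_n$.

Let $w\in\mathcal W(K')$, with value $w_0$ on $C'$. Take a cutoff $\chi$ supported in $B=B_{2r}(x)$, equal to $1$ near $\overline B_r(x)$, with $|\nabla\chi|\le2/r$. Then $\tilde w=w-\chi(w-w_0)$ lies in $\mathcal W(K)$.

Each circle about $x$ of radius between $r$ and $2r$ meets $C'$. The Poincaré inequality on these circles gives $\int_B|\nabla\tilde w|^2\le M\int_B|\nabla w|^2$ with an absolute constant $M$. Consequently

$$2\pi\Lambda_R(w)=\int\sigma\cdot\nabla\tilde w\le\Big(\|\sigma\|^2+M\int_B|\sigma|^2\Big)^{1/2}\|\nabla w\| ,$$

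and $V(K')\le V(K)+o(r)$. The weighted length has dropped by at least $2r\min_C\omega$. This contradicts minimality.

*Step 3: variation of $V$.* This step follows the computation in [8]. Let $X$ be a smooth vector field with compact support in $B_R\setminus(K\setminus C)$, and put $\Phi_s=\mathrm{id}+sX$ for small $s\in\mathbb C$. We write $\operatorname{av}$ for the average over $s=\pm\varepsilon,\pm i\varepsilon$.

Transporting a flux $\sigma'$ for $K$ by $\Phi_s$ gives a flux for $\Phi_s(K)$. Its squared norm is

$$\int\frac{|D\Phi_s\,\sigma'|^2}{\det D\Phi_s}=\int\frac{|\sigma'+\mu_s\overline{\sigma'}|^2}{1-|\mu_s|^2},\qquad\mu_s=\frac{s\,\bar\partial X}{1+s\,\partial X}.\tag{17}$$

Let $\Pi$ be the orthogonal projection onto divergence-free fields. Put $g=\bar\sigma\,\bar\partial X$ and choose $\sigma'=\sigma-2\Pi(sg)$. Since $\Pi\sigma=0$, the expression (17) equals

$$\|\sigma\|^2+2\operatorname{Re}\int\mu_s\bar\sigma^2+2|s|^2\|g\|^2-4\|\Pi(sg)\|^2+O(|s|^3).$$

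Multiplication by $i$ exchanges gradients and divergence-free fields, so $\|\Pi g\|^2+\|\Pi(ig)\|^2=\|g\|^2$. Also $\operatorname{av}\mu_s=O(\varepsilon^4)$. By (5),

$$\operatorname{av}V(\Phi_s(K))\le V(K)+O(\varepsilon^3).\tag{18}$$

*Step 4: variation of the length.* Let $\tau$ be a measurable unit tangent to $C$. The weighted length of $\Phi_s(C)$ is $\int_C\omega(\zeta+sX)\,|\tau+s\,\partial_\tau X|$. Its Laplacian in $s$ at $s=0$ is

$$\int_C\omega\Big(|X|^2\Delta\log\omega+|\partial_\tau X+2\tau X\,\partial\log\omega|^2\Big).$$

Near $C$ choose $X=e^{i\psi}/\omega$ with $\psi$ smooth and real. With $\beta=\operatorname{Im}(2\tau\,\partial\log\omega)$, this Laplacian becomes

$$\int_C\frac1\omega\Big(\Delta\log\omega+(\partial_\tau\psi+\beta)^2\Big).\tag{19}$$

The functions $\partial_\tau\psi$ are dense in the real space $L^2(C,\mathcal H^1)$. Indeed, suppose that $f$ is orthogonal to all of them. Then the vector measure $f\tau\,\mathcal H^1|_C$ is divergence free, so its rotation by $90^\circ$ is the derivative of a $BV_{\rm loc}$ function. That function is constant on $\mathbb C\setminus C$, which is connected by Step 2 and has full measure. Hence $f=0$.

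Since $\Delta\log\omega<0$ on $C$, we can choose $\psi$ so that (19) is negative. Together with (18), this gives $\operatorname{av}\mathcal F(\Phi_s(K))<\mathcal F(K)$ for small $\varepsilon$. As $\Phi_s(K)\in\mathcal K_n$, this contradicts minimality. Thus $K$ is connected. □
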